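# FINITE LENGTH OF GRADIENT TRAJECTORIES IN TAME PARAMETRIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

We consider one-parameter families of optimization problems with equality and inequality constraints, read the parameter as time, and follow the moving problem by the projected gradient flow. The data are of class $C^1$ and definable in an o-minimal structure, jointly in state and time; polynomials are an example. Without convexity, genericity or a constraint qualification, we prove that a trajectory which stays in a ball of radius $\rho$ has length at most $C\rho$. The constant depends neither on the speed of the flow nor on the time interval. Thus the convergence theorem of Łojasiewicz and Kurdyka extends to time-dependent problems. As the speed tends to infinity, trajectories confined to a compact part of the domain converge, along subsequences, to a path of generalized critical points with boundedly many jumps. The length bound also holds for the projected gradient method, provided that the feasible sets are convex, the objective is of class $C^2$ and the step sizes are short and definable. An example shows that definability in time cannot be dropped.

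*Key words:* Parametric Optimization, Generalized Critical Point, Łojasiewicz Inequality, Sweeping Process, Vanishing Viscosity, Pathfollowing with Jumps.

## 1. Introduction

Let $\mathcal O$ be an open subset of $\mathbb R^{n+1}$, with points written as $z=(x,t)$, $x\in\mathbb R^n$, $t\in\mathbb R$. For finite sets $I,J$ and functions $f,h_i,g_j\in C^1(\mathcal O,\mathbb R)$, consider the problems

$$\mathcal P(t):\quad \text{Minimize } f(\cdot,t) \text{ on } M(t),\tag{1}$$

$$M(t)=\{x\mid (x,t)\in\mathcal O,\ h_i(x,t)=0,\ g_j(x,t)\ge0,\ i\in I,\ j\in J\}.\tag{2}$$

We write $J_0(z)=\{j\in J\mid g_j(z)=0\}$, and $D_x$ denotes the row vector of partial derivatives with respect to $x$. Following Jongen, Jonker and Twilt [12], a feasible point $z$ is a *generalized critical point* if the vectors $D_xf$, $D_xh_i$, $D_xg_j$, $i\in I$, $j\in J_0(z)$, are linearly dependent at $z$. These points form a relatively closed subset $\Sigma$ of $\mathcal O$.

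According to [12], for an open and dense class $\mathcal F$ of $C^3$ data every point of $\Sigma$ belongs to one of five types. One motive given there is to understand the problem dynamically, with $t$ as time. The set $\Sigma$, however, does not tell us what a descent process does while the problem moves under it. That is our subject.

**Definition 1.1.** Let $\varepsilon>0$ and let $T$ be an interval. A locally absolutely continuous map $x:T\to\mathbb R^n$ is an *$\varepsilon$-trajectory* if $x(t)\in M(t)$ for all $t\in T$ and if, for almost every $t$, there are real numbers $\lambda_i,\mu_j$ such that at $z=(x(t),t)$

$$\varepsilon\dot x=-D_x^{T}f+\sum_{i\in I}\lambda_iD_x^{T}h_i+\sum_{j\in J_0(z)}\mu_jD_x^{T}g_j .\tag{3}$$

With $\mu_j\ge0$, this is the projected gradient flow of speed $1/\varepsilon$ on the moving set. As in the definition of $\Sigma$, we allow multipliers of either sign. We do not discuss existence or uniqueness; the results apply to every trajectory that exists.

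Two questions arise. Does a bounded trajectory converge as $t\to\infty$? This is the convergence question for penalty, barrier and regularization methods whose parameter changes during the descent. And what remains on a finite time interval as $\varepsilon\to0$? One hopes for a path in $\Sigma$ with finitely many jumps, like those constructed algorithmically in [10]. Both questions lead to the length $\int|\dot x|\,dt$. Even without constraints, the energy identity bounds only $\varepsilon\int|\dot x|^2dt$, which gives a length of order $\varepsilon^{-1/2}$ on a finite interval.

Two extreme cases are understood. If nothing depends on $t$, bounded gradient trajectories have finite length for analytic functions (Łojasiewicz [16]) and for functions definable in an o-minimal structure (Kurdyka [14]); uniform bounds are given in [6]. If $f=0$ and only the feasible set moves, finite length in the definable setting is due to Daniilidis and Drusvyatskiy [7].

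For a moving objective, the results known to us require more. Convergence as $t\to\infty$ has been proved for perturbations which decay sufficiently fast [5, 11], and under convexity [4]. The tracking estimates in [18, 19] presuppose a regular solution path. The limit $\varepsilon\to0$ without constraints was identified by Zanini [20] under transversality conditions. Agostiniani and Rossi [1] obtained limits with at most countably many jumps when the critical points at each time are isolated, by an argument that avoids a length bound. The recent paper [2] works in infinite dimensions and obtains finitely many jumps under transversality conditions.

Our hypothesis is the one used in the two extreme cases. Fix an o-minimal structure on the real field (cf. [8, 9]); *definable* always refers to it. The reader may think of semialgebraic sets and functions. A larger example contains $\exp$, $\log$ and all analytic functions restricted to compact boxes.

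**Definition 1.2.** The problem $\mathcal P(\cdot)$ is *tame* if $\mathcal O,f,h_i,g_j$ are definable. A *tame family* is a set of such problems whose data depend definably, not necessarily continuously, on an additional finite-dimensional parameter.

In Section 2 we state the length theorem, draw consequences for $t\to\infty$ and give a counterexample without tameness. Section 3 contains the proof, based on a gradient inequality with a parameter. Section 4 treats the limit $\varepsilon\to0$ and its relation to the five types. Section 5 deals with the projected gradient method.

## 2. The length theorem

**Theorem 2.1** (*Finite length*). *For every tame family there is a constant $C$ with the following property. If $x:T\to\mathbb R^n$ is an $\varepsilon$-trajectory of a member of the family, and $x(T)$ lies in a ball of radius $\rho$, then*

$$\int_T|\dot x(t)|\,dt\le C\rho .\tag{4}$$

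*The constant does not depend on $\varepsilon$, on the ball, or on the interval $T$, which may be unbounded. In particular, a bounded trajectory has a limit at each end of $T$.*

For polynomial data we may take the coefficients as the additional parameter. Then $C$ depends only on $n$, $|I|$, $|J|$ and the degree.

**Corollary 2.1.** *Let $F,H_i,G_j\in C^1(\mathbb R^n,\mathbb R)$ be definable, and let $\alpha$ be a positive definable $C^1$ function on $(0,\infty)$ with $\alpha(t)\to0$ as $t\to\infty$. Let $f$ be one of the functions*

$$F+\alpha(t)|x|^2,\qquad F+\frac1{\alpha(t)}\Big(\sum_iH_i^2+\sum_j\min(G_j,0)^2\Big),\qquad F-\alpha(t)\sum_j\log G_j ,$$

*where in the last case $\log$ is assumed definable and there are no equality constraints. Then every bounded solution of $\dot x=-D_x^Tf(x,t)$ on $[1,\infty)$ converges.*

*In the first case the limit is a critical point of $F$. In the third case, and in the second if it is feasible, the limit is a Fritz John point for minimizing $F$ subject to $H_i=0$, $G_j\ge0$.*

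**Proof.** Theorem 2.1, applied without constraints, gives convergence and a sequence $t_l\to\infty$ with $D_xf(x(t_l),t_l)\to0$. This settles the first case. In the other cases, $D_xf$ is a combination of $DF$, $DH_i$, $DG_j$ with the Fritz John signs. The coefficient of $DF$ is $1$, and those of the inequalities inactive at the limit tend to zero. Normalize the coefficient vector and pass to a convergent subsequence. □

No rate is required of $\alpha$, and critical points need not be isolated. On the other hand, it is not enough that each frozen problem be tame and that the parameter move monotonically.

**Example 2.1.** On the unit circle consider, for $\tau\ge1$,

$$F(x,\tau)=\frac{\tau x_2-2(1+x_1)}{5(1+x_1)-4\tau x_2+\tau^2(1-x_1)} .$$

In the coordinate $u=x_2/(1+x_1)\in\mathbb R\cup\{\infty\}$ we have $F=s/(1+s^2)$, where $s=\tau u-2$. The only critical points are a minimum at $u=1/\tau$ and a maximum at $u=3/\tau$. Put $f(x,t)=F(x,\tau(t))$. For every definable $C^1$ schedule $\tau$, all trajectories converge by Theorem 2.1.

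Now choose a smooth nondecreasing schedule as follows. Keep $\tau=4^j$ for at least one unit of time, until $4^ju$ is close to $1$. Then raise $\tau$ to $4^{j+1}$ so quickly that afterwards $\tau u>3$. The point now lies beyond the maximum, and it reaches the new minimum by way of $u=\infty$. Repeating this, we obtain a trajectory which goes around the circle infinitely often.

## 3. A gradient inequality with a parameter

We look for a bounded function of $t$ and $r=f(x,t)$ whose decrease along a trajectory pays for the length, up to an integrable error.

The simplest example is $f=(x-t)^2$ on a bounded region. At fixed $t$ the natural choice is $\sqrt r$. But a trajectory lags behind the minimum by a distance of order $\varepsilon$, and for $r$ below the order $\varepsilon^2$ the motion of the problem dominates the descent. We shall therefore divide the $(t,r)$-plane into *steep* bands, where Kurdyka's function is used, and *flat* bands, where it is replaced by a function affine in $r$.

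The selection argument of Section 3.1 goes back to [14]; see also [6] and, for moving sets, [7]. The function $y$ in Section 3.3 is Kurdyka's, with a parameter. Bounded control functions involving a second variable were used in [15]. The new step is the separation and treatment of the flat bands.

### 3.1. Cells and selections

We use the following standard facts [8, Chapters 3, 6, 7].

**O1.** There is a $C^1$ cell decomposition compatible with finitely many given definable sets, on whose cells finitely many given definable functions are $C^1$. It can be chosen uniformly in a definable family, with a bounded number of cells.

**O2.** A definable function of one variable is piecewise $C^1$ and monotone, with a number of pieces that is bounded in a definable family. Hence $\int|\xi'|\le C\sup|\xi|$ for all members $\xi$ of such a family.

**O3.** A definable family of nonempty sets has a definable selection.

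**O4.** A definable function of $(x,t)$ which is continuous in $x$ for every $t$ is jointly continuous outside finitely many values of $t$.

The letter $C$ denotes constants depending only on the definable family under consideration. Auxiliary numbers, such as $\kappa$ below, count as parameters of that family. All constructions are definable in these parameters. By $E$ we denote a finite set of exceptional times. It will be enlarged finitely often, and its cardinality remains at most $C$.

Let $Z\subset\{(x,t)\mid |x|\le1\}$ and $f:Z\to\mathbb R$ be definable. Decompose $Z$ into $C^1$ cells on which $f$ is $C^1$, taking $t$ as the first coordinate. Outside a finite set $E$ of times, the projection of each cell to the $t$-axis is a submersion.

For $z=(x,t)$ in such a cell $S$, let $V(z)\subset\mathbb R^n$ be the tangent space of the slice of $S$ at time $t$. There is a unique vector $\nu(z)\perp V(z)$ such that $(\nu(z),1)$ is tangent to $S$. For a function $Y$ which is $C^1$ on $S$ near $z$, let $\nabla Y\in V(z)$ be its gradient along the slice, and let $D_\nu Y$ be its derivative in the direction $(\nu,1)$. Put

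$$v(z)=|\nabla f(z)| .$$

Let $x(\cdot)$ be a curve with graph in $Z$. Suppose that $x$ and $Y(x(\cdot),\cdot)$ are differentiable at $t$, and that $t$ is not isolated among the times at which the graph lies in the cell containing $(x(t),t)$. The latter condition excludes only countably many $t$. Then $(\dot x,1)$ is tangent to that cell, so

$$\dot x-\nu\in V,\qquad \dot Y=D_\nu Y+\nabla Y\cdot\dot x .\tag{5}$$

**Lemma 3.1.** *In each of the following cases there is a definable function $\omega\ge0$ with $\int_{\mathbb R}\omega\le C$ such that the stated inequality holds outside finitely many times.*

a. *$|\nu(z)|\le\omega(t)$ on $Z$.*

b. *Let $Z'\subset Z$ be definable and meet each cell in a relatively open set. Let $Y$ be definable on $Z'$, of class $C^1$ on these sets, with $|Y|\le C$. Then $|D_\nu Y|\le\omega(t)(1+|\nabla Y|)$ on $Z'$.*

c. *Let $b(t)$ be definable. Then $|D_\nu f-b'(t)|\le\omega(t)v$ at all points of $Z$ with $f=b(t)$ and $v\ne0$.*

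**Proof.** On the set in question let $q$ be, respectively,

$$|\nu|,\qquad \frac{|D_\nu Y|}{1+|\nabla Y|},\qquad \frac{|D_\nu f-b'|}{v},$$

and put $Y=0$ in cases a and c. By (5), along every definable curve $t\mapsto(x(t),t)$ in that set,

$$q\le|\dot x|+|\dot Y|\quad\text{almost everywhere.}$$

Let $\omega(t)$ be the supremum of $q$ at time $t$, or $0$ if the slice is empty. For $K>0$ use O3 to select, definably in $(t,K)$, a point of each nonempty slice with $q\ge\frac12\min(\omega(t),K)$. Since $x$ and $Y$ are bounded, O2 gives $\int\min(\omega,K)\le C$, with $C$ independent of $K$. Let $K\to\infty$. The definable set where $\omega=\infty$ has measure zero and is therefore finite. □

### 3.2. The inequality

**Theorem 3.1.** *Let $Z$, $f$ and the cells be as above, and let $\kappa>0$. There exist a finite set $E$, continuous functions*

$$\omega:\mathbb R\setminus E\to(0,\infty),\qquad \Phi:(\mathbb R\setminus E)\times\mathbb R\to\mathbb R,$$

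*and, over each component of $\mathbb R\setminus E$, finitely many $C^1$ functions $b_1<\dots<b_p$, with the following properties. Here $\Psi(z)=\Phi(t,f(z))$, $z\in Z$ and $t\notin E$.*

A1. *We have $|E|\le C$, $\int\omega\le C$, $0\le\Phi\le C$ and $|\nu|\le\omega$. The function $\Phi(t,\cdot)$ is nondecreasing.*

A2. *Off the graphs of the $b_i$, the function $\Phi$ is $C^1$. If $(t,f(z))$ lies on none of these graphs, then*

$$\Phi_r(t,f(z))\ge\frac1{\max(v(z),\kappa\omega(t))},\qquad |D_\nu\Psi(z)|\le\omega(t)+\frac{v(z)}\kappa .\tag{6}$$

A3. *We have $|\frac d{dt}\Phi(t,b_i(t))|\le\omega(t)$. If $f(z)=b_i(t)$ and $v(z)\ne0$, then $|D_\nu f-b_i'|\le\omega v$.*

*All these objects depend definably on $\kappa$, and $C$ does not depend on $\kappa$.*

The proof occupies Sections 3.3–3.5. An open cell $\{b^-(t)<r<b^+(t)\}$ of a decomposition of the $(t,r)$-plane is called a *band*; infinite boundaries are allowed.

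### 3.3. Steep bands

Let $W=\{(t,f(x,t))\mid (x,t)\in Z,\ t\notin E\}$. On $W$ put

$$m(t,r)=\inf\{v(x,t)\mid (x,t)\in Z,\ f(x,t)=r\}.$$

For fixed $t$, the function $m(t,\cdot)$ has only finitely many zeros. Otherwise it vanishes on an interval, and for $\delta>0$ we can select points $x(r,\delta)$ of level $r$ with $v<\delta$. Differentiating $f(x(r,\delta),t)=r$ gives $1\le\delta|x_r|$ for almost all $r$ in the interval. As $\delta\to0$, this contradicts O2.

Where $m>0$, select a point $\xi(t,r)$ of level $r$ with $v\le2m$. Decompose the plane, compatibly with $W$, so that the following holds on each band contained in $W$: we have $m>0$; the map $\xi$ is $C^1$; the point $(\xi,t)$ stays in one cell; and $\pm\partial_r\xi_j\ge|\xi_r|/\sqrt n$ for a fixed coordinate $j$ and a fixed sign.

Put $y=\pm2\sqrt n\,\xi_j$ on that band. Since $1=\nabla f\cdot\xi_r\le2m|\xi_r|$, we have $y_r\ge1/m$. Thus

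$$|y|\le2\sqrt n,\qquad y_r(t,f(z))\,v(z)\ge1\tag{7}$$

for every $z\in Z$ with $(t,f(z))$ in the band.

Apply Lemma 3.1b to the functions $Y(z)=y(t,f(z))$, one for each band. Adding the resulting bounds and $1/(1+t^2)$, we get a positive definable function $\omega_0$ with $\int\omega_0\le C$ and

$$|D_\nu Y|\le\omega_0(1+y_rv).\tag{8}$$

Nothing so far depends on $\kappa$. We refer to this decomposition of the plane as the *initial* one.

Refine it so that each band in $W$ is either *steep*, meaning $\kappa\omega_0y_r\le1$ throughout, or *flat*, meaning $\kappa\omega_0y_r>1$ throughout. Let $b_i$ be the functions whose graphs occur in the refined decomposition.

On a steep band put $\varphi=y$. By (7) and (8),

$$\varphi_r\ge\frac1v,\qquad |D_\nu[\varphi(t,f)]|\le\omega_0+\frac v\kappa .\tag{9}$$

### 3.4. Flat bands

Consider a flat band with boundaries $b^\pm$ and height $\eta=b^+-b^-$. Integrating $1<\kappa\omega_0y_r$ with respect to $r$ gives

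$$\eta(t)\le4\sqrt n\,\kappa\,\omega_0(t).\tag{10}$$

So both boundaries are finite, and $\int\eta/\kappa\le C$.

The relative height $U(z)=(f(z)-b^-(t))/\eta(t)$ lies between $0$ and $1$. A second application of Lemma 3.1b yields $\omega_1$ with $\int\omega_1\le C$ and

$$|D_\nu U|\le\omega_1\Big(1+\frac v\eta\Big).\tag{11}$$

The function $\omega_1$ may be much larger than $\omega_0$. We compensate by a factor depending only on $t$. Put

$$w=\omega_0+\omega_1+\frac\eta\kappa,\qquad \gamma=\frac{\eta}{\kappa w},\qquad \varphi(t,r)=\frac{r-b^-(t)}{\kappa w(t)} .$$

Then $\int w\le C$ and $\varphi(t,f)=\gamma U$. Since $\gamma$ is definable and $0<\gamma\le1$, we have $\int|\gamma'|\le C$ by O2. Enlarge $E$ so that $w$ is $C^1$. From (11) and $\gamma\omega_1/\eta\le1/\kappa$ we obtain

$$\varphi_r=\frac1{\kappa w},\qquad |D_\nu[\varphi(t,f)]|\le|\gamma'|+\omega_1+\frac v\kappa .\tag{12}$$

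### 3.5. Pasting the bands together

On each band $B\subset W$ we now have a definable function $\varphi$, increasing in $r$, with $|\varphi|\le2\sqrt n$. Let $\varphi^-(t)$ and $\varphi^+(t)$ be its limits at the lower and upper end of the band. They are definable and bounded, so their derivatives have integrals at most $C$ in absolute value.

Over the time interval of $B$, define $\Phi_B=\varphi-\varphi^-$ in $B$. Put $\Phi_B=0$ on and below the lower boundary, and $\Phi_B=\varphi^+-\varphi^-$ on and above the upper boundary. Let $\Phi$ be the sum of the $\Phi_B$ over the bands present at time $t$.

Then $0\le\Phi\le C$, and $\Phi$ is continuous and nondecreasing in $r$. Inside $B$, the difference $\Phi-\varphi$ is a signed sum of the functions $\varphi^\pm$ of the various bands. The same is true of $\Phi(t,b_i(t))$.

Let $\omega$ be the sum of the following functions:

- the function $\omega_0$;
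- the functions $w$ and $|\gamma'|$ of all flat bands;
- the functions $|(\varphi^-)'|$ and $|(\varphi^+)'|$ of all bands in $W$;
- the bounds from Lemma 3.1a and, for each $b_i$, from Lemma 3.1c.

There are at most $C$ terms, so $\int\omega\le C$. Enlarge $E$ so that these functions are continuous, the $\varphi^\pm$ are $C^1$ and, by O4, $\Phi$ is jointly continuous. Now A1 and A3 hold by construction, and A2 follows from (9) and (12). This proves Theorem 3.1. □

For Section 4 we record what happens as $\kappa\to0$. Extend $y_r$ by zero outside the initial bands in $W$, and put

$$\Lambda(t,r)=\int_{-\infty}^r y_r(t,s)\,ds .$$

This function is definable, being a finite sum of differences of values and limits of $y$. It is bounded, continuous in $r$ and independent of $\kappa$.

We have $\Phi_r=y_r$ on steep bands, and $0<\Phi_r\le1/(\kappa\omega_0)<y_r$ on flat bands. The set $\{r\mid \kappa\omega_0y_r>1\}$ decreases to the empty set as $\kappa\to0$. By dominated convergence,

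$$\sup_r|\Phi_\kappa(t,r)-\Lambda(t,r)|\to0\qquad(\kappa\to0)\tag{13}$$

for each $t$ which is nonexceptional for all small $\kappa$.

### 3.6. Proof of the length theorem

A trajectory may meet the graphs of the $b_i$ infinitely often. The next lemma shows that this does no harm.

**Lemma 3.2.** *Let $[t',t'']\cap E=\emptyset$. Let $x$ be a curve on this interval with graph in $Z$, such that $x$ and $r(t)=f(x(t),t)$ are absolutely continuous. Put $\psi(t)=\Phi(t,r(t))$, and let $A$ be the set of times at which $r(t)=b_i(t)$ for some $i$. Suppose that $\theta$ is integrable, $\theta\ge\omega$ almost everywhere on $A$, and $\dot\psi\le\theta$ almost everywhere outside $A$. Then*

$$\psi(t'')-\psi(t')\le\int_{t'}^{t''}\theta .$$

**Proof.** After subdividing the interval we may assume that at most one graph $b$ is met. The function $\psi$ is continuous, and locally absolutely continuous outside the closed set $A$. So the assertion holds on the closure of every interval complementary to $A$. It remains to treat the case $t',t''\in A$.

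Let $(s_k,s_k')$ be the complementary intervals. The $C^1$ function $\beta(t)=\Phi(t,b(t))$ agrees with $\psi$ on $A$. Therefore

$$\psi(t'')-\psi(t')=\int_{t'}^{t''}\beta'=\int_A\beta'+\sum_k\big(\psi(s_k')-\psi(s_k)\big).$$

By A3 the first term is at most $\int_A\theta$, and the $k$th summand is at most $\int_{s_k}^{s_k'}\theta$. □

**Proof of Theorem 2.1.** Substitute $x=x^0+\rho\tilde x$ and $\tilde f=f/\rho^2$, where $x^0$ is the centre of the ball. This preserves the form of (3). Treating $x^0$ and $\rho$ as parameters of the family, we may assume that the ball is the unit ball.

Let $Z$ be the set of feasible points with $|x|\le1$. Choose its cells so that $J_0$ is constant on each. The gradients of the active constraints are then orthogonal to $V$, while $\nabla f$ is the projection of $D_x^Tf$ onto $V$. Projecting (3) onto $V$ and using (5), we find almost everywhere

$$\dot x=\nu-\frac{\nabla f}\varepsilon,\qquad \dot r=D_\nu f-\frac{v^2}\varepsilon .\tag{14}$$

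Apply Theorem 3.1 with $\kappa=2\varepsilon$, and put $\theta=3\omega-v/(2\varepsilon)$. This function is locally integrable, since $v/\varepsilon\le|\dot x|$. We use the elementary inequality

$$\frac{u^2}{\max(u,a)}\ge u-a\qquad(u\ge0,\ a>0).\tag{15}$$

Outside $A$, relations (5), (6), (14) and (15) give

$$\dot\psi=D_\nu\Psi-\Phi_r\frac{v^2}\varepsilon\le\omega+\frac v{2\varepsilon}-\frac{v-2\varepsilon\omega}{\varepsilon}=\theta .$$

At almost every time with $r=b_i$ we have $\dot r=b_i'$. There either $v=0$ or, by (14) and A3, $v^2/\varepsilon=D_\nu f-b_i'\le\omega v$. In both cases $v/\varepsilon\le\omega$, and so $\theta\ge\omega$.

Hence Lemma 3.2 applies. Together with $|\dot x|\le\omega+v/\varepsilon$ it yields

$$\int_{t'}^{t''}|\dot x|\le7\int_{t'}^{t''}\omega+2\big(\psi(t')-\psi(t'')\big)\tag{16}$$

whenever $[t',t'']\subset T\setminus E$. By A1 the right-hand side is at most $C$, and $T\setminus E$ has at most $C$ components. This proves (4). □

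## 4. The vanishing viscosity limit

We now let the descent become infinitely fast compared with the motion of the problem. The critical points of $\mathcal P(t)$ may form continua, and no constraint qualification is assumed.

**Theorem 4.1.** *Let $\mathcal P(\cdot)$ belong to a tame family. Let $x_l:[0,1]\to\mathbb R^n$ be $\varepsilon_l$-trajectories, $\varepsilon_l\to0$, whose graphs lie in a fixed compact subset of $\mathcal O$. Then a subsequence converges pointwise to a function $x$ of bounded variation with the following properties.*

a. *Outside a set of at most $N$ times, $x$ is locally Lipschitz and $(x(t),t)\in\Sigma$. The number $N$ depends only on the family.*

b. *If the trajectories satisfy (3) with $\mu_j\ge0$, the points in a are of Fritz John type.*

c. *No jump of $x$ increases $f$. If the left limit $x(\bar t-)$ is a strict local minimizer of $\mathcal P(\bar t)$, then $x$ is continuous at $\bar t$.*

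**Proof.** Normalize to the unit ball as before. Theorem 2.1 and Helly's selection theorem give the subsequence and its limit. Put $r(t)=f(x(t),t)$.

By (4), $\varepsilon_l\dot x_l\to0$ in $L^1$. Passing to a further subsequence, we may assume convergence almost everywhere. At almost every time we can therefore normalize the coefficients $(1,\lambda_i,\mu_j)$ in (3) and pass to the limit. This gives $(x(t),t)\in\Sigma$, and the Fritz John relation if $\mu_j\ge0$. Both conditions are closed, so they hold at every point of continuity of $x$.

Next we pass to the limit in (16). For small $\kappa$, the points of $E_\kappa$ are given by finitely many definable functions of $\kappa$, each of which has a finite or infinite limit as $\kappa\to0$. Let $E_*$ consist of the finite limits.

For $t\notin E_*$ the limit $\omega_*(t)=\lim_{\kappa\to0}\omega_\kappa(t)$ exists by O2, and $\int\omega_*\le C$ by Fatou's lemma. Enlarge $E_*$ so that $\omega_*$ is finite. Extended by $\omega_*(t)$ at $\kappa=0$, the function $\kappa\mapsto\omega_\kappa(t)$ is continuous on some interval $[0,\kappa_0(t))$, with $\kappa_0>0$ definable. By O2 and O4, after another enlargement of $E_*$, the function $\omega_*$ is continuous and $\omega_\kappa\to\omega_*$ locally uniformly outside $E_*$.

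Put $\ell(t)=\Lambda(t,r(t))$. From (13) and (16) we obtain

$$|x(t'')-x(t')|\le7\int_{t'}^{t''}\omega_*+2\big(\ell(t')-\ell(t'')\big)\tag{17}$$

whenever $[t',t'']\subset[0,1]\setminus E_*$. In particular, $\ell-\frac72\int\omega_*$ is nonincreasing on each component of $(0,1)\setminus E_*$.

For almost every $t$ we have $v(x_l(t),t)\le\varepsilon_l|\dot x_l(t)|\to0$. By (7), the point $(t,r(t))$ cannot then lie in an initial band contained in $W$. Being a limit of points of $W$, it cannot lie in any other initial band either. So it lies on a graph of the initial decomposition.

The values of $\Lambda$ on these graphs are definable functions of $t$. Enlarge $E_*$ so that, on each component, the distinct ones among them are $C^1$ functions $c_1<\dots<c_p$. The set $E_*$ depends only on the data and the ball, and $|E_*|$ and $p$ are at most $C$.

Thus $\ell(t)\in\{c_1(t),\dots,c_p(t)\}$ almost everywhere. Moreover, $\ell$ is the sum of a continuous and a nonincreasing function. Hence it coincides with a single $c_i$ immediately to the left of each time, and with a single $c_{i'}$, $i'\le i$, immediately to the right. The index therefore changes at most $p-1$ times in the component. Between these changes $\ell=c_i$, and (17) shows that $x$ is locally Lipschitz. This proves a and b.

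For c, note that $Df$ is bounded on the given compact set. By (14) and Lemma 3.1a there is an integrable function $\sigma\ge0$, independent of $l$, such that

$$f(x_l(t''),t'')-f(x_l(t'),t')\le\int_{t'}^{t''}\sigma\qquad(t'<t'').\tag{18}$$

The same inequality holds for $x$, so no jump increases $f$.

Let $\bar x=x(\bar t-)$ be a strict local minimizer, and let $\delta>0$ be small. By compactness there is $a>0$ such that $f\ge f(\bar x,\bar t)+2a$ at all feasible points with $|x-\bar x|=\delta$ and $t$ near $\bar t$. Choose $t'<\bar t$ so close to $\bar t$ that

$$|x(t')-\bar x|<\delta,\qquad r(t')<f(\bar x,\bar t)+a,\qquad \int_{t'}^{\bar t}\sigma<a .$$

By (18), for large $l$ the curve $x_l$ cannot reach the sphere $|x-\bar x|=\delta$ during a fixed neighbourhood of $\bar t$ in $[0,1]$. Since $\delta$ was arbitrary, $x$ is continuous at $\bar t$. □

For the class $\mathcal F$ we can say where a path of minimizers may jump. We use the types, the indices LI and QI, and the characteristic numbers of [12, Section 3].

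**Theorem 4.2.** *In Theorem 4.1, suppose in addition that the data are restrictions to $\mathcal O$ of data in $\mathcal F$. Then, apart from finitely many times, the limit path consists of finitely many $C^2$ arcs of nondegenerate critical points. If an arc of local minimizers ends in a jump, its end point is of Type 2 with characteristic number $\delta=1$, of Type 3, or of Type 4.*

**Proof.** By the local descriptions in [12], a compact set contains only finitely many points of Types 2–5. Near a point of Type 1, the set $\Sigma$ is a $C^2$ graph over $t$ with constant indices. So the first assertion follows from Theorem 4.1a.

Let an arc with $\mathrm{LI}=\mathrm{QI}=0$ end at $\bar z=(\bar x,\bar t)$. By Theorem 4.1c it suffices to show that $\bar x$ is a strict local minimizer in the cases not listed. For Type 1 this is clear.

For Type 5, the arc lies on one of the curves $M_q$ of [12, Section 3.5]. After deletion of $g_q$, the point $\bar z$ is a nondegenerate critical point with the same indices as the arc. Hence $\bar x$ is a strict local minimizer even on the larger feasible set.

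For Type 2, let $g_p$ be the constraint with vanishing multiplier. After its deletion, $\bar z$ is again a nondegenerate critical point, and its linear index is $0$. Its quadratic index is $0$ if $g_p$ is inactive along the arc, and equals $\delta$ if $g_p$ is active along the arc. Since $\delta\in\{0,1\}$, the point $\bar x$ is a strict local minimizer unless $\delta=1$. □

We do not assert that different subsequences have the same limit.

## 5. The projected gradient method

Theorem 3.1 also applies to iterations. For a fixed problem, finite length of the iterates is known from [3], and uniform length estimates for the gradient method from [13]. Here the problem changes at every step:

$$x_{k+1}=P_{M(k)}\big(x_k-\alpha(k)D_x^Tf(x_k,k)\big),\qquad k=0,1,\dots,\tag{19}$$

where $P_M$ denotes the projection onto $M$.

**Theorem 5.1.** *Consider a definable family of data $f(x,t)$, $M(t)$, $\alpha(t)>0$, defined for all real $t\ge0$. Suppose that each $M(t)$ is nonempty, closed and convex, and that each $f(\cdot,t)$ is of class $C^2$ on $\mathbb R^n$. Fix $L<1$. There is a constant $C$, depending only on the family and $L$, with the following property. If the iterates $x_0,\dots,x_K$ of (19) lie in a closed ball of radius $\rho$ on which $\alpha(t)\|D_x^2f(x,t)\|\le L$ for all $t\ge0$, then*

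$$\sum_{k=0}^{K-1}|x_{k+1}-x_k|\le C\rho .$$

*In particular, an infinite sequence of iterates which stays in such a ball converges.*

If a problem on $[0,1]$ is sampled at the times $k\Delta$, we may replace $t$ by $\min(\Delta t,1)$ and regard $\Delta$ as a parameter of the family. So the bound does not depend on the sampling rate.

**Proof.** Absorb $\alpha$ into $f$ and normalize to the unit ball. Put

$$G(x,t)=P_{M(t)}(x-D_x^Tf(x,t)),\qquad R(x,t)=x-G(x,t),\qquad d_k=|x_{k+1}-x_k|\le2 .$$

On the ball, $G$ and $R$ are Lipschitz in $x$ with constants $2$ and $3$. We use the forward-backward envelope (cf. [17])

$$F(x,t)=\min_{u\in M(t)}\Big[f(x,t)+D_xf(x,t)(u-x)+\tfrac12|u-x|^2\Big].$$

It equals $f-\frac12|D_xf|^2+\frac12\operatorname{dist}^2(x-D_x^Tf,M(t))$. Therefore it is $C^1$ in $x$, with $D_x^TF=(\mathrm{Id}-D_x^2f)R$. The minimum is attained at $u=G(x,t)$, and $F\le f$ on $M(t)$. With $c=(1-L)/2$, these facts and Taylor's formula give

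$$|D_xF|\le2|R|,\qquad F(x_{k+1},k)\le F(x_k,k)-c\,d_k^2 .\tag{20}$$

Let $Z=\{|x|\le1\}\times[0,\infty)$ and $Y=\min(|R|,6)$. Choose cells on which $F$ and $Y$ are $C^1$. Apply Theorem 3.1 to $F$, with $\kappa=64/c$, and note that $v\le|D_xF|$. By Lemma 3.1b we have $|D_\nu Y|\le\omega_2(t)$ for some $\omega_2$ with $\int\omega_2\le C$. Put $e_k=\int_k^{k+1}\omega_2$.

Enlarge $E$ so that $F$ and $Y$ are jointly continuous outside $E$, and $\omega$ is monotone on each complementary interval. Call $k$ *regular* if $[k-1,k+1]\cap E=\emptyset$ and $e_k\le1$. At most $C$ indices are not regular. For a regular $k$ we first move $x$ and then $t$.

On the segment from $x_k$ to $x_{k+1}$, at time $k$, we have $|R|\le4d_k$ and hence $v\le8d_k$. Every value between $F(x_{k+1},k)$ and $F(x_k,k)$ is taken on this segment. Integrating the first inequality of (6) over these values, and using (20) and (15), we get

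$$\Psi(x_k,k)-\Psi(x_{k+1},k)\ge\frac{c\,d_k^2}{\max(8d_k,\kappa\omega(k))}\ge\frac c8d_k-\omega(k).\tag{21}$$

Now keep $x=x_{k+1}$ fixed and let $t$ run through $[k,k+1]$. Along this curve $F$ and $Y$ are continuous and definable, hence absolutely continuous. We have

$$|R(x_{k+1},k)|=|G(x_k,k)-G(x_{k+1},k)|\le2d_k .$$

By (5), $Y\le2d_k+e_k<6$ along the curve, so $v\le4d_k+2e_k$ there. Lemma 3.2, with $\theta=\omega+v/\kappa$, gives

$$\Psi(x_{k+1},k+1)-\Psi(x_{k+1},k)\le\int_k^{k+1}\omega+\frac c{16}d_k+e_k .\tag{22}$$

By monotonicity, $\omega(k)\le\int_{k-1}^{k+1}\omega$. Combining (21) and (22), we arrive at

$$\frac c{16}d_k\le\Psi(x_k,k)-\Psi(x_{k+1},k+1)+2\int_{k-1}^{k+1}\omega+e_k .$$

The regular indices form at most $C$ blocks of consecutive integers. On each block the terms with $\Psi$ telescope to at most $C$, and the remaining terms have total sum at most $C$. Each of the other indices contributes $d_k\le2$. The theorem follows. □
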